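\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\tour}{\operatorname{tour}}
\newcommand{\walk}{\operatorname{walk}}
\newcommand{\eps}{\varepsilon}

\title{Explorability Games Against Chance:\\
A Polylogarithmic Approximation of the Exploration Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an explorability game, a player steers a token through a graph and has to visit every vertex. On static graphs the winner can be found in polynomial time. We ask how fast she can win. The difficulty of this question depends on whether the moves she does not control are random or adversarial.

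For random moves, that is, for explicitly given finite Markov decision processes with positive costs, we compute in polynomial time a strategy that visits $k$ given vertices at an expected cost within a factor $O(\log^5 k)$ of the best history-dependent strategy. The factor is $O(\log^3 k)$ if the token has to return to its start. Consequently, the optimal expected exploration time of an $n$-vertex temporal graph whose edges appear independently at every step, with known probabilities, can be approximated within $O(\log^5 n)$.

For adversarial moves, the trivial ratio $n$ is essentially the best possible unless $\mathsf{P}=\NP$. For every $\eps>0$, approximation within $n^{1-\eps}$ is $\NP$-hard on static $n$-vertex arenas with unit costs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Games on graphs model a controller, Player~1, who has only partial influence on a system. The remaining moves are made by an environment, which may be hostile or random. A basic task for the controller is to \emph{explore} the system, meaning to visit all of its states. This task arises in testing, in motion planning and in reinforcement learning. When there is no environment, exploring as cheaply as possible is the asymmetric travelling salesman problem.

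Austin, Bose, Mazzocchi and Totzke~\cite{ABMT24} study who wins explorability games. They show that the problem is hard on temporal graphs, where the available edges change over time, but no harder than reachability on static graphs. The reason, which goes back to Fijalkow and Horn~\cite{FH12}, is that a static arena that can be explored at all can be explored by winning one reachability game after another, in a fixed order.

This leaves open how long exploration has to take, which is the main concern of the literature on graph exploration. Computing the optimum is $\NP$-hard, as it contains the Hamiltonian path problem, so we ask for approximations. Our main result is that a polylogarithmic factor can be achieved against a random environment, without any assumption on the structure of the arena. Against a hostile environment, essentially nothing can be achieved unless $\mathsf{P}=\NP$.

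\medskip
Two examples show why a random environment calls for a new method. In the first there are $n$ vertices. At each of them, Player~1 can pay $1$ to be sent to a uniformly random vertex, or pay $n/2$ to move to a vertex of her choice. The cheapest way to reach any given vertex is to pay $n/2$. Chaining optimal reachability strategies therefore costs $n(n-1)/2$, even if the order is chosen adaptively. Always taking the random move explores the arena at expected cost $O(n\log n)$. So the problem does not reduce to a travelling salesman problem on expected distances.

The second example is a ring of $n$ vertices on which Player~1 moves freely. She can explore it in linear time, clockwise or anticlockwise. A linear program over the frequencies of moves also admits the average of these two solutions. This average is the simple random walk, which needs quadratic time. So it is not enough to visit all vertices equally often.

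Our algorithm solves one linear program for each scale $2^j$. The program asks for the cheapest way to move from every target to a random target so that the uniform distribution is preserved and no outcome has probability above $2^{-j}$. We then use the move of scale $2^j$ once in every $2^{j+1}$ moves. Uniformity bounds the cost of the resulting walk, and the bound on the probabilities stops it from returning to the same target too often.

\subparagraph{Related Work}
Without an environment, Frieze, Galbiati and Maffioli~\cite{FGM82} obtained a logarithmic approximation for tours by repeatedly computing cycle covers. Constant factors are now known~\cite{STV20,TV22}, and they extend to paths by a reduction of Feige and Singh~\cite{FS07}. These algorithms rearrange walks after computing them, which cannot be done when moves have random outcomes. Without a controller, the exploration time is the cover time of a Markov chain. Matthews~\cite{M88} bounds it by the largest hitting time up to a logarithmic factor, and Ding, Lee and Peres~\cite{DLP12} determine it up to a constant for reversible chains.

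Markov decision processes (MDPs) contain both cases. Optimal covering strategies are known to be hard to compute for controlled random walks~\cite{GHSS20,HSS22}. Nawaz and Ornik~\cite{NO23} give a heuristic for visiting many targets in an MDP and prove it optimal on special classes. Al-Marjani, Tirinzoni and Kaufmann~\cite{ATK23} use flows to obtain near-optimal coverage in episodic MDPs, where the process restarts after a fixed number of steps. For general MDPs we know of no earlier polynomial-time algorithm with a ratio sublinear in the number of targets.

Coverage against an adversary was studied by Chatterjee, de~Alfaro and Majumdar~\cite{CAM08}, and maximizing the number of visited targets also by Bose et al.~\cite{BFH26}. Both use a vertex cover gadget in which Player~1 names an edge and her opponent picks an endpoint. Our lower bound is built on this gadget.

On temporal graphs that are given in advance, deciding explorability is $\NP$-complete for a single player~\cite{MS16,ABMT24}. Erlebach, Hoffmann and Kammer~\cite{EHK21} show that the exploration time is $\NP$-hard to approximate within $n^{1-\eps}$ even if the graph is connected at all times. Akrida et al.~\cite{AMN20} study temporal graphs with randomly appearing edges and show that, in the memoryless model, an optimal policy for a single target can be found in polynomial time.

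We use two standard tools: the correspondence between strategies and flows~\cite{A99,LW95}, and local median orders of tournaments~\cite{HT00}. Our linear programs can be seen as a stochastic, multi-scale version of the cycle covers in~\cite{FGM82}. Spending the same effort on every scale is an idea familiar from restart schedules~\cite{LSZ93}. Hitting each target with inverse logarithmic probability and then repeating is familiar from the group Steiner tree problem~\cite{GKR00}.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Graph & Environment & Approximation ratio\\
\hline
Static & None & $O(1)$ \cite{STV20,FS07}\\
Static & Random, with return & {\boldmath$O(\log^3 n)$} [Theorem~\ref{thm:tour}]\\
Static & Random, without return & {\boldmath$O(\log^5 n)$} [Theorem~\ref{thm:main}]\\
Static & Adversarial, unit costs & $n$; {\bfseries\boldmath$n^{1-\eps}$ is $\NP$-hard} [Theorem~\ref{thm:games}]\\
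\hline
Temporal & Edges given in advance & $n^{1-\eps}$ is $\NP$-hard \cite{EHK21}\\
Temporal & Independent random edges & {\boldmath$O(\log^5 n)$} [Corollary~\ref{cor:temporal}]\\
\hline
\end{tabular}
\caption{Polynomial-time approximability of the optimal time to visit $n$ vertices. Bold entries are proved here.}
\label{fig:overview}
\end{figure}

\subparagraph{Contributions}
We prove the following results, which Figure~\ref{fig:overview} places in context.
\begin{enumerate}
\item In two-player games on static $n$-vertex arenas, the exploration time is $\NP$-hard to approximate within $n^{1-\eps}$, for every $\eps>0$.
\item In explicitly given MDPs with positive costs, the least expected cost of visiting $k$ targets and returning to the start can be approximated within $O(\log^3 k)$.
\item In the same MDPs, without the return, it can be approximated within $O(\log^5 k)$. This includes MDPs in which some moves cannot be undone.
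\item In memoryless stochastic temporal graphs with $n$ vertices, the optimal expected exploration time can be approximated within $O(\log^5 n)$.
\end{enumerate}
All algorithms are deterministic and run in polynomial time. They output a randomized strategy together with an upper bound on its expected cost.

\section{Notations}
\label{sec:notations}

A \emph{$\rho$-approximation} of a value $x\in[0,\infty]$ is a value $B$ with $x\le B\le\rho x$.

\begin{definition}[Explorability games]
An \emph{arena} is a finite directed graph $(V,E)$ without dead ends, with a partition $V=V_1\uplus V_2$. A token starts on a vertex $s$. Whenever it is in $V_i$, Player~$i$ moves it along an edge. The \emph{exploration time} from $s$ is the least number of moves within which Player~1 can force all vertices to be visited, or $\infty$ if she cannot force this.
\end{definition}

\begin{definition}[Stochastic arenas]
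A \emph{stochastic arena}, or MDP, has a finite set $V$ of vertices and, for each $v\in V$, a finite non-empty set $A(v)$ of actions. These sets are disjoint, and $A$ is their union. An action $a$ has a cost $c(a)>0$ and leads to vertex $w$ with probability $p_a(w)$. All numbers are rational and given in binary.

A \emph{plan} from $u$ starts with the token on $u$ and, after each history, either picks an action of the current vertex or stops. It may depend on the whole history and on private random choices. Its \emph{cost} is the expected total cost of its actions and is required to be finite. A plan therefore stops almost surely. Its \emph{outcome} is the distribution of the vertex at which it stops.
\end{definition}

An arena in which Player~2 moves according to fixed probabilities is an MDP with unit costs. A vertex of Player~1 has one action per edge, and a vertex of Player~2 has a single action.

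A plan \emph{visits} a set $T\subseteq V$ of \emph{targets} if almost surely it visits every vertex of $T$. We consider the following quantities, each of which is $\infty$ if there is no suitable plan.
\begin{itemize}
\item $\opt(s,T)$ is the least cost of a plan from $s$ that visits $T$.
\item $\tour(s,T)$, for $s\in T$, is the least cost of a plan from $s$ that visits $T$ and stops at $s$.
\item $d(u,v)=\opt(u,\{v\})$ is the \emph{distance} from $u$ to $v$.
\end{itemize}
Exploration is the case $T=V$. Plans can be concatenated, so $d$ satisfies the triangle inequality. It need not be symmetric. Plans can also be cut. If we interrupt a plan at a moment determined by the history so far, and condition on that history, then the remainder is a plan from the current vertex.

A \emph{flow} from a vertex $u$ to a distribution $\nu$ on $V$ is a vector $y\in\mathbb{R}_{\ge0}^A$ such that
\begin{equation}\label{eq:flow}
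\nu(v)+\sum_{a\in A(v)}y(a)\;=\;\mathbf{1}_u(v)+\sum_{a\in A}y(a)\,p_a(v)
\qquad\text{for all }v\in V,
\end{equation}
where $\mathbf{1}_u$ is the indicator vector of $u$. Its cost is $\sum_a c(a)y(a)$. The next lemma is standard~\cite{A99,LW95}, and we include its short proof.

\begin{lemma}\label{lem:flow}
Every plan from $u$ with outcome $\nu$ yields a flow from $u$ to $\nu$ of the same cost. Conversely, every such flow yields a plan from $u$ with outcome $\nu$ and no greater cost.
\end{lemma}

\begin{proof}
Given a plan, let $y(a)$ be the expected number of uses of $a$. This is finite because costs are positive. Both sides of~\eqref{eq:flow} equal the expected number of visits to $v$.

Given a flow, let $z(v)$ be the common value of the two sides of~\eqref{eq:flow}. At $v$, stop with probability $\nu(v)/z(v)$ and play $a\in A(v)$ with probability $y(a)/z(v)$. Only vertices with $z(v)>0$ are ever reached. Let $Q$ be the substochastic transition matrix of this rule on those vertices. Then~\eqref{eq:flow} reads $z=\mathbf{1}_u+zQ$. Hence the vector $z'=\sum_{i\ge0}\mathbf{1}_uQ^i$ of expected numbers of visits satisfies $z'\le z$. The rule is therefore a plan, and it costs no more than $y$. It stops at $v$ with probability $z'(v)\nu(v)/z(v)\le\nu(v)$. Both sides of this inequality sum to $1$ over $v$, so the outcome is $\nu$.
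\end{proof}

In particular, distances and plans that attain them can be computed in polynomial time by linear programming. Applying the lemma to the finite MDP on $V\times2^T$ that records the visited targets shows that $\opt(s,T)$ and $\tour(s,T)$ are attained whenever they are finite.

\section{Adversarial Arenas}
\label{sec:games}

We begin with a hostile environment. Let $\alpha(H)$ denote the size of a largest independent set of an undirected graph $H$. In the following arena, Player~2 can protect the square of an independent set, and each protected vertex costs Player~1 a long detour.

\begin{lemma}\label{lem:gadget}
From a graph $H$ with $m\ge1$ vertices one can construct in polynomial time an arena with at most $6m^2$ vertices and a vertex $s$ whose exploration time lies between $\alpha(H)^2m^2$ and $24\,\alpha(H)^2m^2$. In this arena, Player~1 can force a visit to any vertex from any vertex.
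\end{lemma}

\begin{proof}
Let $H=(W,F)$ and $\alpha=\alpha(H)$. Player~1 owns the vertex $s$, the \emph{cells} in $W\times W$, the \emph{selectors} $[i,w]$ for $i\in\{1,2\}$ and $w\in W$, and a \emph{corridor} $g_1,\dots,g_{m^2}$. Player~2 owns the vertices $[i,e]$ for $i\in\{1,2\}$ and $e\in F$. The edges are as follows.
\begin{itemize}
\item From $s$ there are edges to $g_1$ and to every $[i,e]$.
\item From $[i,e]$ there is an edge to $[i,w]$ for both endpoints $w$ of $e$.
\item From $[i,w]$ there is an edge to every cell whose $i$th coordinate is $w$.
\item The corridor is a directed path. From $g_{m^2}$ there is an edge to every cell and every selector.
\item From every cell there is an edge to $s$.
\end{itemize}
There are $1+2m^2+2m+2|F|\le6m^2$ vertices. Every play from $s$ is a sequence of \emph{trips} from $s$ to $s$, each containing exactly one cell. Every play from any other vertex leads to $s$, and from $s$ Player~1 can reach any vertex on her own. This proves the last claim.

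For the lower bound, Player~2 fixes an independent set $I$ of size $\alpha$ and always picks an endpoint outside $I$. A trip that avoids the corridor then has its cell outside $I\times I$. So the corridor must be traversed $\alpha^2$ times, which takes at least $\alpha^2m^2$ moves.

For the upper bound, Player~1 proceeds in three phases.
\begin{enumerate}
\item She makes one trip through each $[i,e]$. This takes $8|F|\le4m^2$ moves. Afterwards, for each $i$, the vertices $w$ with $[i,w]$ unvisited form an independent set.
\item Suppose that for some $i$ and $e$, each endpoint of $e$ is the $i$th coordinate of an unvisited cell. She moves to $[i,e]$ and, whatever the reply, visits a new cell. She repeats this as long as possible, which takes at most $4m^2$ moves. Afterwards both projections of the set of unvisited cells are independent.
\item At most $\alpha^2$ cells and $2\alpha$ selectors remain. She visits each of them through the corridor, and traverses the corridor at least once. This takes at most $(\alpha+1)^2(m^2+3)\le16\alpha^2m^2$ moves.
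\end{enumerate}
The total is at most $24\alpha^2m^2$.
\end{proof}

\begin{theorem}\label{thm:games}
The exploration time of an $n$-vertex arena can be approximated within $n$ in polynomial time. For every $\eps\in(0,1)$, approximating it within $n^{1-\eps}$ is $\NP$-hard, even if Player~1 can force a visit to any vertex from any vertex.
\end{theorem}

\begin{proof}
One can decide in polynomial time whether the exploration time is finite~\cite[Theorem~5]{ABMT24}. If it is, then the vertices can be ordered, starting with the initial one, so that Player~1 can force a visit to each from its predecessor~\cite[Lemma~4]{ABMT24}. A won reachability game can be won within $n-1$ moves. The exploration time thus lies between $n-1$ and $(n-1)^2$, and the latter number is an $n$-approximation.

Zuckerman~\cite{Z07}, building on H{\aa}stad~\cite{H99}, proved that for every $\delta>0$ it is $\NP$-hard to approximate $\alpha(H)$ within $m^{1-\delta}$ on $m$-vertex graphs. Let $B$ be an $n^{1-\eps}$-approximation of the exploration time in Lemma~\ref{lem:gadget}. Then
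\[
\alpha(H)\;\le\;\sqrt{B}/m\;\le\;\sqrt{24\,(6m^2)^{1-\eps}}\;\alpha(H)\;\le\;12\,m^{1-\eps}\alpha(H).
\]
For large $m$, the last factor $12m^{1-\eps}$ is below $m^{1-\eps/2}$.
\end{proof}

\section{Stochastic Arenas with Return}
\label{sec:tour}

We now turn to a random environment. Fix an MDP, a set $T$ of $k\ge2$ targets and a vertex $s\in T$. Let $h=\lfloor\log_2k\rfloor$. The value $\tour(s,T)$ is finite exactly if $d(s,v)$ and $d(v,s)$ are finite for all $v\in T$. This can be tested in polynomial time, and we assume it in the two lemmas below.

\begin{definition}[Shuffles]
A \emph{shuffle of level $j$} is a family $(\pi_u)_{u\in T}$, where $\pi_u$ is a plan from $u$ that stops in $T$, such that the $T\times T$ matrix
\[
S(u,v)=\Pr[\pi_u\text{ stops at }v]
\]
is doubly stochastic and has all entries at most $2^{-j}$. The cost of the shuffle is the sum of the costs of its $k$ plans.
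\end{definition}

An optimal tour may depend on its history in a complicated way. All we need from it is that it contains a cheap shuffle of every level.

\begin{lemma}\label{lem:shuffle}
For $0\le j<h$, a cheapest shuffle of level $j$ can be computed in polynomial time. Its cost $c_j$ is at most $2^j\tour(s,T)$.
\end{lemma}

\begin{proof}
Consider the linear program with variables $S(u,v)$ and $y_u(a)$, for $u,v\in T$ and $a\in A$. It requires that $S$ is doubly stochastic with entries at most $2^{-j}$ and that each $y_u$ is a flow from $u$ to $S(u,\cdot)$. It minimizes the total cost of these flows. The program has polynomial size, and by Lemma~\ref{lem:flow} an optimal solution yields a cheapest shuffle. It remains to exhibit some shuffle within the claimed bound.

Run an optimal plan for $\tour(s,T)$ twice in succession, independently. Let $v_0,\dots,v_{k-1}$ be the targets in the order of their first visits in the first run. Let $v_k,\dots,v_{2k-1}$ be the corresponding list for the second run. Thus $v_0=v_k=s$, and the two lists are permutations of $T$ with the same distribution. Let $\gamma_i$ be the expected cost paid between the visits that define $v_i$ and $v_{i+1}$. Then $\gamma_{i+k}=\gamma_i$ whenever both are defined, so any $k$ consecutive values $\gamma_i$ sum to $\tour(s,T)$.

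Put $w=2^{j+1}\le k$. The plan $\pi_u$ draws $\ell$ uniformly from $\{0,\dots,w-1\}$. It simulates the first run privately, at no cost, until $u$ is first visited, say as $v_i$. It then continues the simulated history with the real token, which is on $u$, and stops at the visit that defines $v_{i+\ell}$. The simulated prefix followed by the real continuation is distributed as a prefix of the double run. Therefore
\[
S(u,v)=\frac1w\sum_{\ell=0}^{w-1}\sum_{i=0}^{k-1}\Pr[v_i=u\text{ and }v_{i+\ell}=v].
\]
In every double run, exactly one $i<k$ has $v_i=u$, and $v$ occurs twice in the whole list. Hence $S(u,v)\le2/w=2^{-j}$. The rows of $S$ sum to $1$. For each $\ell$, the indices $i+\ell$ range over all residues modulo $k$, so
\[
\sum_{u\in T}S(u,v)=\frac1w\sum_{\ell=0}^{w-1}\sum_{i=0}^{k-1}\Pr[v_{(i+\ell)\bmod k}=v]=1 .
\]
Finally, the cost of the shuffle is
\[
\frac1w\sum_{\ell=0}^{w-1}\sum_{i=0}^{k-1}(\gamma_i+\dots+\gamma_{i+\ell-1})
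=\frac1w\sum_{\ell=0}^{w-1}\ell\cdot\tour(s,T)\le2^j\tour(s,T).\qedhere
\]
\end{proof}

Fix a cheapest shuffle of each level $j<h$, with matrix $S_j$. For $t\ge1$, let $\lambda(t)$ be the largest $j$ such that $2^j$ divides $t$. The sequence $\lambda$ begins $0,1,0,2,0,1,0,3$. A \emph{round} is the following plan from $s$, in which every part uses fresh randomness.
\begin{enumerate}
\item Draw $X_0$ uniformly from $T$ and move there by an optimal plan.
\item For $t=1,\dots,2^h-1$, execute the plan $\pi_{X_{t-1}}$ of the shuffle of level $\lambda(t)$. Let $X_t$ be the target at which it stops.
\item Return to $s$ by an optimal plan.
\end{enumerate}

\begin{lemma}\label{lem:round}
The cost $\Gamma$ of a round can be computed in polynomial time and is at most $(1+h/2)\tour(s,T)$. Each target is visited during a round with probability at least $1/(2h+2)$.
\end{lemma}

\begin{proof}
The sequence $(X_t)$ is a Markov chain whose $t$th transition matrix is $S_{\lambda(t)}$. These matrices are doubly stochastic, so every $X_t$ is uniform on $T$. One use of level $j$ thus has expected cost $c_j/k$, and this level is used $2^{h-j-1}$ times. We obtain
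\[
\Gamma=\frac1k\sum_{v\in T}\bigl(d(s,v)+d(v,s)\bigr)+\sum_{j=0}^{h-1}\frac{2^{h-j-1}c_j}{k}.
\]
Cutting an optimal tour at its first visit to $v$ shows that $d(s,v)+d(v,s)\le\tour(s,T)$. By Lemma~\ref{lem:shuffle} and $2^h\le k$, each term of the last sum is at most $\tour(s,T)/2$. This proves the first claim.

For the second, suppose that all entries of a matrix are at most $\eta$. Multiplying it on either side by a doubly stochastic matrix replaces its entries by convex combinations of entries, so the bound is preserved. Now let $0\le t<t'<2^h$ and $2^j\le t'-t<2^{j+1}$. One of $t+1,\dots,t'$ is divisible by $2^j$. The product $S_{\lambda(t+1)}\cdots S_{\lambda(t')}$ therefore has a factor of level at least $j$, and all its entries are at most $2^{-j}$.

Fix $v\in T$ and let $Z$ be the number of indices $t$ with $X_t=v$. Then $\E[Z]=2^h/k\ge1/2$. Condition on $t$ being the first such index. For each $j<h$, at most $2^j$ later indices $t'$ satisfy $2^j\le t'-t<2^{j+1}$. By the Markov property, each of them has $X_{t'}=v$ with probability at most $2^{-j}$. Hence $\E[Z\mid Z>0]\le1+h$, and
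\[
\Pr[Z>0]=\frac{\E[Z]}{\E[Z\mid Z>0]}\ge\frac1{2h+2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:tour}
Given an MDP with positive costs, a set $T$ of $k\ge2$ targets and $s\in T$, one can compute in polynomial time an $O(\log^3k)$-approximation $B$ of $\tour(s,T)$. If $B$ is finite, one can also compute a plan from $s$ of cost at most $B$ that visits $T$ and stops at $s$.
\end{theorem}

\begin{proof}
If $\tour(s,T)=\infty$, output $\infty$. Otherwise, the plan plays independent rounds and stops at the end of the first round by which all targets have been visited. Let $R$ be the number of rounds and $q=1/(2h+2)$. By Lemma~\ref{lem:round}, $\Pr[R>r]\le k(1-q)^r$. This bound is at most $1$ for $r_0=\lceil(\ln k)/q\rceil$. As $\ln k\le h+1$,
\[
\E[R]=\sum_{r\ge0}\Pr[R>r]\le r_0+\frac1q\le1+2(h+1)(h+2).
\]
Whether a round is played depends only on the earlier rounds, so the cost of the plan is $\E[R]\cdot\Gamma$. Output $B=\bigl(1+2(h+1)(h+2)\bigr)\Gamma$. Then $\tour(s,T)\le B\le\rho(k)\tour(s,T)$, where
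\[
\rho(k)=(1+h/2)\bigl(1+2(h+1)(h+2)\bigr)=O(\log^3k).\qedhere
\]
\end{proof}

The cover time of a Markov chain is usually measured from the worst initial vertex. For the corresponding quantity of an MDP, the return changes little.

\begin{corollary}
In an $n$-vertex MDP with positive costs, $n\ge2$, the value $\max_{s\in V}\opt(s,V)$ can be approximated within $O(\log^3n)$ in polynomial time.
\end{corollary}

\begin{proof}
Call this value $C$. Every distance is at most $C$, so $C\le\max_s\tour(s,V)\le2C$. Apply Theorem~\ref{thm:tour} to every $s$ and take the maximum.
\end{proof}

\section{Stochastic Arenas without Return}
\label{sec:path}

Explorability does not require a return to the start. A return may be impossible, or far more expensive than the exploration itself, and then we cannot afford to repeat rounds. We will instead arrange the targets in a line and cut the line into blocks that can be toured one after another.

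Fix an MDP and a set $T$ of $k\ge2$ targets, and again let $h=\lfloor\log_2k\rfloor$. For non-empty $I\subseteq T$, let
\[
\walk(I)=\min_{u\in I}\opt(u,I),
\]
and let $\walk(\emptyset)=0$. Any plan that visits $I$, from whatever vertex, costs at least $\walk(I)$, as we see by cutting it when it first enters $I$. In particular, $\walk$ is monotone under inclusion and $\walk(T)\le\opt(s,T)$ for all $s$. Note also that $\walk(\{u,v\})=\min\{d(u,v),d(v,u)\}$.

Our first lemma is a quantitative counterpart of the linear order used in~\cite{FH12,ABMT24}. The order we take is a local median order~\cite{HT00}.

\begin{lemma}\label{lem:order}
One can compute in polynomial time an enumeration $t_1,\dots,t_k$ of $T$ such that
\[
d(t_i,t_j)\le2\walk(\{t_i,t_{i+1},\dots,t_j\})\qquad\text{for all }i\le j.
\]
\end{lemma}

\begin{proof}
Orient every pair of distinct targets as $u\to v$ so that $d(u,v)\le d(v,u)$, breaking ties arbitrarily. Then $u\to v$ implies $d(u,v)=\walk(\{u,v\})$. Start with any enumeration. As long as moving one element to another position reduces the number of backward arcs, do so. This ends after at most $\binom k2$ moves.

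Let $i<j$. If $t_i\to t_j$, the claim follows from monotonicity. Otherwise, let $m=j-i-1$ be the number of elements strictly between them. Moving $t_i$ just behind $t_j$ is no improvement, so $t_i$ has arcs to at least $(m+1)/2$ of $t_{i+1},\dots,t_j$. None of these arcs goes to $t_j$. Symmetrically, at least $(m+1)/2$ of the $m$ elements in between have an arc to $t_j$. Some element $w$ in between therefore satisfies $t_i\to w\to t_j$. The claim follows from the triangle inequality and monotonicity.
\end{proof}

Fix this enumeration. An \emph{interval} is a set of consecutive targets. The next lemma finds a middle part of an interval within which going back is affordable. Going back across the whole middle part is expensive, so an optimal plan rarely does it, and the two outer parts can be treated separately.

\begin{lemma}\label{lem:split}
Let $K\ge2$ and let $I$ be a non-empty interval with $P=\walk(I)<\infty$. Then $I$ splits into consecutive intervals $L,M,R$, with $M\neq\emptyset$ and $|L|,|R|\le|I|/2$, such that
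\begin{enumerate}
\item $d(u,v)\le(K+4)P$ for all $u,v\in M$, and
\item $\walk(L)+\walk(R)\le\frac{K}{K-1}P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M\subseteq I$ be a maximal interval that contains the $\lceil|I|/2\rceil$th element of $I$ and satisfies condition~1. It exists because singletons satisfy that condition. Let $L$ and $R$ be the parts of $I$ before and after $M$. They have the required sizes. If one of them is empty, condition~2 follows from monotonicity. So assume that both are non-empty, which implies $P>0$.

By Lemma~\ref{lem:order}, every forward distance within $I$ is at most $2P$. Let $l_0$ be the last element of $L$. By maximality of $M$, some $u\in M$ has $d(u,l_0)>(K+4)P$. For all $r\in R$ and $l\in L$, we have
\[
d(u,l_0)\le d(u,r)+d(r,l)+d(l,l_0)\le d(r,l)+4P,
\]
and hence $d(r,l)>KP$.

Take a plan of cost $P$ that visits $I$, and consider its history up to the moment it first enters $R$. Call this history \emph{good} if it contains all of $L$, and \emph{bad} otherwise. After a bad history, the remainder is a plan from some $r\in R$ that visits some $l\in L$, so it costs more than $KP$. The probability of a bad history is therefore at most $1/K$.

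The expected cost paid until all of $L$ has been visited is at least $\walk(L)$. After a good history, the remainder is a plan that visits $R$. It costs at least $\walk(R)$, and this cost is paid after all of $L$ has been visited. Thus
\[
P\;\ge\;\walk(L)+\Bigl(1-\frac1K\Bigr)\walk(R),
\]
which implies condition~2.
\end{proof}

\begin{lemma}\label{lem:blocks}
If $\walk(T)<\infty$, then $T$ splits into consecutive non-empty intervals $M_1,\dots,M_b$, with first elements $f_1,\dots,f_b$, such that
\[
\sum_{i=1}^{b}\tour(f_i,M_i)+\sum_{i=1}^{b-1}d(f_i,f_{i+1})\;\le\;3(h+1)(2h+15)\walk(T).
\]
\end{lemma}

\begin{proof}
Let $K=h+1$. Apply Lemma~\ref{lem:split} to $T$, and recursively to $L$ and $R$ whenever they are non-empty. This gives a binary tree whose nodes are intervals. Their middle parts partition $T$, and we take these as $M_1,\dots,M_b$. Sizes at least halve from parent to child, so all depths lie in $\{0,\dots,h\}$. By condition~2, the values $\walk(I)$ of the nodes at any one depth sum to at most $(1+1/h)^h\walk(T)\le3\walk(T)$. Summing over all nodes,
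\begin{equation}\label{eq:nodes}
\sum_I\walk(I)\le3(h+1)\walk(T).
\end{equation}

Let $M_i$ be the middle part of a node $I$. To tour it, move from $f_i$ to the best initial vertex of $M_i$, follow an optimal plan until all of $M_i$ has been visited, and move back to $f_i$. The first and last parts connect vertices of $M_i$. By condition~1 and monotonicity,
\[
\tour(f_i,M_i)\le2(K+4)\walk(I)+\walk(M_i)\le(2K+9)\walk(I).
\]

The nodes of $M_i$ and $M_{i+1}$ are adjacent in the in-order traversal of the tree, so one of them is an ancestor of the other. This ancestor $I$ contains $f_i$ and $f_{i+1}$, and Lemma~\ref{lem:order} gives $d(f_i,f_{i+1})\le2\walk(I)$. Every node plays this role for at most two values of $i$.

Altogether, a node $I$ accounts for at most $(2K+13)\walk(I)=(2h+15)\walk(I)$. The claim follows from~\eqref{eq:nodes}.
\end{proof}

The construction in this proof uses the values $\walk(I)$, which the algorithm does not know. It does not need them, because it can optimize over all partitions into intervals.

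\begin{theorem}\label{thm:main}
Given an MDP with positive costs, a vertex $s$ and a set $T$ of $k\ge2$ targets, one can compute in polynomial time an $O(\log^5k)$-approximation $B$ of $\opt(s,T)$. If $B$ is finite, one can also compute a plan from $s$ of cost at most $B$ that visits $T$.
\end{theorem}

\begin{proof}
Compute the enumeration of Lemma~\ref{lem:order}. For every interval $M$ with first element $f$, let $B(M)$ be the approximation of $\tour(f,M)$ given by Theorem~\ref{thm:tour}, with $B(M)=0$ for singletons. Let $B$ be the minimum of
\[
d(s,t_1)+\sum_{i=1}^{b}B(M_i)+\sum_{i=1}^{b-1}d(f_i,f_{i+1})
\]
over all partitions of $T$ into consecutive non-empty intervals $M_i$ with first elements $f_i$. This is a shortest path problem on the positions $1,\dots,k+1$, in which an arc from $i$ to $j>i$ stands for the interval $\{t_i,\dots,t_{j-1}\}$. It can be solved in polynomial time.

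If $B$ is finite, take a minimizing partition. Move from $s$ to $f_1=t_1$, tour $M_1$, move to $f_2$, tour $M_2$, and so on. This plan visits $T$ and costs at most $B$. Hence $\opt(s,T)\le B$.

Conversely, suppose that $\opt(s,T)$ is finite. Both $d(s,t_1)$ and $\walk(T)$ are at most $\opt(s,T)$. Since the ratio $\rho$ from the proof of Theorem~\ref{thm:tour} is non-decreasing, the partition of Lemma~\ref{lem:blocks} shows that
\[
B\le\bigl(1+3(h+1)(2h+15)\rho(k)\bigr)\opt(s,T)=O(\log^5k)\cdot\opt(s,T).\qedhere
\]
\end{proof}

\section{Stochastic Temporal Graphs}
\label{sec:temporal}

Finally, we let chance decide which edges are available. A \emph{memoryless stochastic temporal graph}~\cite{AMN20} has vertices $V=\{1,\dots,n\}$ and a rational probability $p(v,w)$ for each pair $v\ne w$. At every time step, the directed edge from $v$ to $w$ is available with probability $p(v,w)$, independently of all other edges and times. An explorer knows these probabilities and sees the currently available edges, but not the future ones. In each step she traverses an available edge or waits. Accordingly, we set $p(v,v)=1$.

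\begin{corollary}\label{cor:temporal}
Given a memoryless stochastic temporal graph with $n\ge2$ vertices and an initial vertex, one can compute in polynomial time an $O(\log^5n)$-approximation of the optimal expected exploration time. If it is finite, one can also compute a strategy that meets this bound.
\end{corollary}

\begin{proof}
There are exponentially many possible sets of available edges, so we inspect the edges one at a time. We build an MDP on $V$ and the triples $(v,i,w)$ with $v,w\in V$ and $1\le i<n$. Such a triple means that the explorer is at $v$, has dealt with the edges to $1,\dots,i$, and currently intends to move to $w$. We identify $(v,0,v)$ with the vertex $v$, and $(v,n,w)$ with the vertex $w$. For $1\le i\le n$, there are two actions at $(v,i-1,w)$, both of cost $1/n$.
\begin{itemize}
\item \emph{Skip} leads to $(v,i,w)$.
\item \emph{Try} leads to $(v,i,i)$ with probability $p(v,i)$, and to $(v,i,w)$ otherwise.
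\end{itemize}
The targets are the $n$ vertices of $V$. One time step corresponds to $n$ actions, which test each edge at most once. The explorer can therefore follow any plan of this MDP, in expected time at most its cost.

Conversely, let $J(v,U)$ be the explorer's optimal expected remaining time when she is at $v$, has visited $U$, and has not yet seen the current edges. Her problem is a finite MDP with non-negative costs, in which a strategy that attains the minimum in the optimality equations is optimal~\cite[Section~7.3]{P94}. So it is optimal always to move to an available $w$ that minimizes $J(w,U\cup\{w\})$. A plan achieves this by playing \emph{try} at $(v,i-1,w)$ exactly if $J(i,U\cup\{i\})<J(w,U\cup\{w\})$.

The two optimal values thus coincide, and Theorem~\ref{thm:main} applies with $k=n$.
\end{proof}

The proof only inspects edges at the current vertex, so it applies equally to undirected edges.

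\section{Conclusion}
\label{sec:conclusion}

On static graphs, deciding whether exploration is possible reduces to reachability. Exploring quickly is a different problem, and its difficulty depends on the environment. Against an adversary, it is $\NP$-hard to improve on the trivial ratio $n$ by any polynomial factor. Against chance, logarithmically many linear programs give a tour within $O(\log^3k)$ of the optimum, and dropping the return costs a further factor $O(\log^2k)$. The same approach applies to temporal graphs with independent random edges.

The main open question is whether MDPs admit a constant-factor approximation. This would generalize the constant-factor approximation for the asymmetric travelling salesman problem~\cite{STV20}. Our tours lose one logarithm each for the number of levels, for repeated visits within a round, and for collecting the last targets. We do not know whether any of these losses is necessary.

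\end{document}
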